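# How frequent is incompleteness? Arithmetic without repeated variables and the density of undecided prenex sentences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gödel's theorem provides undecided sentences, but does not say how often a random sentence is one of them. This paper studies the question for the uniform distribution on prenex sentences in negation normal form, when both the size and the number $m$ of variables are large.

The main tool is a normal form: every formula of arithmetic is equivalent, in Peano arithmetic, to one quantified equation, written with $+$ and $\times$ only, in which each variable occurs exactly once.

Arithmetic and set theory then behave in opposite ways. For a consistent recursively enumerable extension of Peano arithmetic, the proportion of undecided sentences converges to a positive number, which is Turing-equivalent to the halting problem. For a consistent recursively enumerable extension of ZFC, it has exact order $m^{-\kappa}$, for an integer $\kappa\ge2$ depending on the theory. Consequences are derived for learning axioms from random examples.

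**Key words:** Incompleteness, Random sentences, Read-once formulas, Inductive-deductive systems

## 1 Introduction

Baskiotis, Sebag & Teytaud (2007) measure a theory by its *relative incompleteness*, the probability that it neither proves nor refutes a random statement. Their motivation is that undecided statements, although they exist, might be rare in arithmetic and set theory. Their results hold for arbitrary or adversarial distributions, and leave open what happens for a sentence that is simply written at random.

This paper treats the uniform distribution on prenex sentences. The difficulty comes from the supply of variables. When many variables are available, the few literals that determine the truth value of a sentence almost never contain the same variable twice. The usual independent sentences repeat variables heavily, so that copies of them have vanishing probability.

One might therefore expect incompleteness to be negligible. We prove that it is negligible in set theory. In arithmetic it is not, because repeating a variable turns out to add no expressive power.

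**Formalisation.** Two languages are considered.

- In *arithmetic*, terms are built from variables, $0$ and $1$ with $+$ and $\times$. The literals are $s=t$ and $s\ne t$.
- In *set theory*, the literals are $x\in y$, $x\notin y$, $x=y$ and $x\neq y$.

A *matrix* is a fully parenthesized combination of literals by $\wedge$ and $\vee$. Its *size* is its number of occurrences of variables and constants. In set theory the size is always even. Let $S_{\ell,m}$ be the set of sentences
$$Q_1x_1\cdots Q_mx_m\ \psi ,\qquad Q_i\in\{\exists,\forall\},$$
where $\psi$ is a matrix of size $\ell$ with variables among $x_1,\dots,x_m$. Sentences are thus counted up to renaming of their bound variables, and vacuous quantifiers are allowed. Every sentence is logically equivalent to one of this form.

Let $M_{\ell,m}$ be the uniform distribution on $S_{\ell,m}$. The relative incompleteness of a theory $T$ is
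$$L_{\ell,m}(T)=M_{\ell,m}\{e:\ T\nvdash e\ \text{ and }\ T\nvdash\neg e\}.$$
Exchanging $\exists$ with $\forall$, $\wedge$ with $\vee$, and each literal with its opposite is an involution of $S_{\ell,m}$ that negates every sentence. Hence $L_{\ell,m}(T)$ is unchanged if we draw only among the sentences true in a fixed model. This gives a consistent source of examples, as required by Baskiotis *et al.*

**Goals of the study.** Three questions are addressed:

- whether arithmetic remains undecidable when no variable may be used twice;
- how $L_{\ell,m}(T)$ behaves for large $\ell$ and $m$, with no relation imposed between them;
- how far it can be reduced by adding axioms, in particular axioms learned from examples.

**Related work.** Calude & Jürgensen (2005) study the frequency of unprovable sentences among strings over a fixed alphabet, using Kolmogorov complexity; see also Monroe (2023, section 3). Rybalov (2015, 2017) shows, for his representation of sentences, that arithmetic remains incomplete on strongly generic sets and on generic sets. A basic device in generic undecidability is to pad one hard instance into a large family (Myasnikov & Rybalov, 2008), and we use it too. Under $M_{\ell,m}$, however, padding a sentence with $d$ repetitions of variables only gives a proportion of order $m^{-d}$. Theorem 3 shows that this loss is unavoidable in set theory, and Theorem 1 removes it in arithmetic.

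Scarcity of repetitions is also the reason why the halting problem is generically decidable for one model of Turing machines (Hamkins & Miasnikov, 2006). David *et al.* (2013) find opposite generic behaviors for $\lambda$-terms and for combinators. For propositional and/or trees, limit distributions are studied by Chauvin *et al.* (2004), and counting repetitions is the method of Kozik (2008). Theorem 3 is a quantified counterpart of that method. The description of a large tree along a spine is classical (Janson, 2012).

Coding by the Chinese remainder theorem goes back to Gödel, and the reduction to elementary equations in Lemma 4 goes back to Skolem. The game in Lemma 5 is a finite Banach–Mazur game on arithmetic progressions. We know of no earlier proof that quantified equations without repeated variables are undecidable.

**Overview of the paper.** Section 2 gives two logical lemmas. Section 3 presents the normal form (Theorem 1) and the limit law for arithmetic (Theorem 2). Section 4 determines the order of the relative incompleteness in set theory (Theorem 3 and Corollary 2). Section 5 applies these results to inductive-deductive systems, and section 6 discusses their scope. Cited results are stated in Appendix A, and the three theorems are proved in Appendix B.

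## 2 Formal background

We write PA for Peano arithmetic, r.e. for recursively enumerable, and $\equiv$ for logical equivalence. The number of *repetitions* of a prenex formula is the number of occurrences of variables in its matrix, minus the number of distinct variables in that matrix.

A *read-once equation* is a formula $Q_1y_1\cdots Q_hy_h\,(s=t)$, where $s$ and $t$ are built from variables by $+$ and $\times$, without constants, and where every variable, free or bound, occurs exactly once in $s=t$.

A *context* $C[\cdot]$ is built by $\wedge$ and $\vee$ from formulas and one hole. Below, $\vec Q$ is a prefix binding all the free variables involved.

**Lemma 1:** *If $\chi$ shares no free variable with $C$, then $\vec Q\,C[\chi]\equiv\vec Q\,C[\vec Q\chi]$.*

**Proof:** Put $\alpha=C[\bot]$ and $\beta=C[\top]$. Then $\alpha$ implies $\beta$, and $C[\chi]\equiv\alpha\vee(\beta\wedge\chi)$. Apply the quantifiers from the inside out.

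A quantifier whose variable is not free in $C$ moves onto $\chi$. A quantifier whose variable is not free in $\chi$ moves onto both $\alpha$ and $\beta$, as one sees by distinguishing whether $\chi$ holds. The implication from $\alpha$ to $\beta$ is preserved. Thus
$$\vec Q\,C[\chi]\equiv\vec Q\alpha\vee(\vec Q\beta\wedge\vec Q\chi).$$
The same computation applies with $\vec Q\chi$ in place of $\chi$. □

Let $\chi$ be a literal that is a child of a node of the matrix. We say that $\chi$ *closes* this node in two cases:

- the node is $\vee$, and $\chi$ is $x=y$ for distinct existential variables $x,y$;
- the node is $\wedge$, and $\chi$ is $x\ne y$ for distinct universal variables $x,y$.

**Lemma 2:** *If $\chi$ closes the node $\chi\circ\chi'$ and its variables do not occur in $C$, then $\vec Q\,C[\chi\circ\chi']\equiv\vec Q\,C[\chi]$. No assumption is made on $\chi'$, and the order of the two children is irrelevant.*

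**Proof:** If $\circ$ is $\vee$, then $C[\chi]$ implies $C[\chi\vee\chi']$, which implies $C[\top]$. Since $\vec Q\chi$ is valid, Lemma 1 gives $\vec Q\,C[\chi]\equiv\vec Q\,C[\top]$. The other case is dual. □

## 3 The arithmetic case

### 3.1 One occurrence of each variable suffices

**Theorem 1:** *From any formula $\varphi$ of arithmetic one can compute a read-once equation, with the same free variables, that is equivalent to $\varphi$ in PA (see Appendix B.1).*

In particular, read-once equations define all arithmetical relations. Moreover, every consistent r.e. extension of PA leaves some closed read-once equation undecided.

The proof first rewrites $\varphi$ as a quantified conjunction of *tests*. All tests come from a single equation without repetitions, by setting different variables to zero. They are then merged by letting each one be checked at different primes. A game played on the remaining variables switches each variable on or off, according to the round in which the prime first appears.

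### 3.2 The limit law

**Theorem 2:** *There is a computable probability distribution $\mu$, with rational weights, on the arithmetical sentences without constants or repetitions, such that (see Appendix B.2):*

1. **Convergence:** *a sentence with law $M_{\ell,m}$ and a sentence with law $\mu$ can be coupled so that they are logically equivalent with probability at least $1-\epsilon_{\ell,m}$, where $\epsilon_{\ell,m}\to0$ as $\min(\ell,m)\to\infty$.*
2. **Full support:** *from any sentence one can compute a PA-equivalent sentence of positive $\mu$-measure.*

Thus, for each arithmetical statement, a positive limiting proportion of all sentences is PA-equivalent to it. Let $\lambda(T)$ be the $\mu$-measure of the sentences undecided by $T$.

**Corollary 1:** *As $\min(\ell,m)\to\infty$, $L_{\ell,m}(T)\to\lambda(T)$, uniformly in $T$. If $T\supseteq\mathrm{PA}$ is consistent and incomplete, then $\lambda(T)>0$. If $T\supseteq \mathrm{PA}$ is consistent and r.e., then $\lambda(T)$ is Turing-equivalent to the halting problem, and is therefore transcendental.*

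**Proof:** Point 1 gives $|L_{\ell,m}(T)-\lambda(T)|\le\epsilon_{\ell,m}$, and point 2 gives positivity. For r.e. $T$, the decided sentences form an r.e. set, so the halting problem computes $\lambda(T)$.

Conversely, suppose that $\lambda(T)$ is available as an oracle. Given $\varphi$, compute a PA-equivalent $\varphi'$ with $\mu(\varphi')>0$. Enumerate decided sentences until their measure exceeds $1-\lambda(T)-\mu(\varphi')$. Then $\varphi$ is decided if and only if $\varphi'$ has appeared, and in that case a proof search tells in which direction. So $\lambda(T)$ computes the theorems of $T$, hence the halting problem (Appendix A.1). Finally, algebraic numbers are computable. □

**Remark:** By Lemma 1, a sentence in the support of $\mu$ is a Boolean combination of closed read-once equations. So $\lambda(T)>0$ requires an undecided read-once equation. Excluding constants in Theorem 1 is essential here, since a random occurrence is a constant with probability $2/(m+2)$.

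## 4 The set-theoretic case

In the language of set theory, repetitions cannot be eliminated, and each one costs a factor $m$.

**Theorem 3:** *Let $e$ be a set-theoretic sentence with law $M_{\ell,m}$, and let $d\ge0$ (see Appendix B.3).*

1. *With probability at least $1-C_d\,m^{-d-1}$, $e$ is logically equivalent to a sentence with at most $d$ repetitions. The constant $C_d$ depends on neither $\ell$ nor $m$.*
2. *If $\varphi$ has $d$ repetitions, there is $c_\varphi>0$ such that $P(e\equiv\varphi)\ge c_\varphi m^{-d}$ for all sufficiently large $m$ and even $\ell$.*

**Lemma 3:** *A set-theoretic sentence with at most $d$ repetitions is logically equivalent to a Boolean combination of prenex sentences with at most $\max(2,3d)$ quantifiers. Hence there are finitely many such sentences up to logical equivalence.*

**Proof:** Call a literal isolated if both its variables occur only once in the matrix. By Lemma 1, replace each isolated literal $\chi$ by the two-quantifier sentence $\vec Q\chi$, and distinguish cases according to the truth values of these sentences.

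In each case, only the other literals remain. If there are $d'\le d$ repetitions, there are at most $2d'$ such literals, and they contain at most $4d'-d'$ distinct variables. The last claim holds because the language is finite and relational. □

For a consistent incomplete theory $T$, let $\kappa(T)$ be the least number of repetitions in a sentence undecided by $T$.

**Corollary 2:** *Let $T$ be a consistent incomplete theory in the language of set theory. There are $c,C>0$ such that, for all sufficiently large $m$ and even $\ell$,*
$$c\,m^{-\kappa(T)}\le L_{\ell,m}(T)\le C\,m^{-\kappa(T)}.$$
*Every consistent r.e. extension $T$ of ZFC satisfies $2\le\kappa(T)<\infty$. For every $d$, one additional axiom turns it into a consistent theory with $\kappa>d$.*

**Proof:** The lower bound is point 2 of Theorem 3. The upper bound is point 1 with $d=\kappa(T)-1$, and is trivial if $\kappa(T)=0$.

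By Lemma 3 and Friedman's theorem (Appendix A.1), ZFC decides all sentences with at most one repetition. Finiteness of $\kappa(T)$ is the Gödel–Rosser theorem.

For the last claim, fix a model of $T$. Take one representative of each of the finitely many classes in Lemma 3, negate those that are false in the model, and add their conjunction. □

The contrast between the two languages persists when only one size parameter is used.

**Corollary 3:** *Draw a sentence uniformly from $\bigcup_{\ell+m=N}S_{\ell,m}$, and let $N\to\infty$. In arithmetic, the probability that $T$ leaves it undecided tends to $\lambda(T)$. In set theory, it tends to $0$ for every $T\supseteq\mathrm{ZFC}$.*

**Proof:** For fixed $K$, the sentences with $\min(\ell,m)\le K$ number $2^{O(N)}$. Those with $\ell,m\ge N/3$ number at least $(N/3)^{N/3}$ for large $N$. So $\min(\ell,m)\to\infty$ in probability, and Corollaries 1 and 2 apply. □

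## 5 Inductive-deductive systems: learning from random sentences

Let $\mathfrak Z$ be PA or ZFC, and fix a model of $\mathfrak Z$. Draw $n$ sentences independently from $M_{\ell,m}$, and negate those that are false in the model. Let $A_n$ consist of $\mathfrak Z$ and these examples. The *deduction* and *pruned-deduction* systems of Baskiotis *et al.* both have the same theorems as $A_n$.

**Corollary 4:** *In arithmetic, for each fixed $n$, $\mathbb E\,L_{\ell,m}(A_n)$ converges to a number $\lambda_n>0$ as $\min(\ell,m)\to\infty$, and $\lambda_n\to0$ as $n\to\infty$.*

*Moreover, for each $s$ there is $c_s>0$ such that, for large $\ell$ and $m$, every consistent r.e. extension $T$ of PA with description length at most $s$ has $L_{\ell,m}(T)\ge c_s$.*

**Proof:** Couple the $n$ examples and one test sentence with independent samples of $\mu$. The expectation is then within $(n+1)\epsilon_{\ell,m}$ of its analogue $\lambda_n$ under $\mu$.

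Each $A_n$ is consistent and r.e., so $\lambda_n>0$ by Corollary 1. A sentence already drawn is decided, so $\lambda_n\le\sum_e\mu(e)(1-\mu(e))^n$, which tends to $0$. The last claim is Corollary 1 applied to finitely many theories. □

The bound $c_s$ applies to every induction method whose output is consistent and has description length at most $s$, whatever its oracles and its number of examples.

**Corollary 5:** *In set theory, for each $d\ge0$ there is $C$ such that, for all sufficiently large $m$ and even $\ell$,*
$$n\ge C\,m^d\log m\quad\Longrightarrow\quad\mathbb E\,L_{\ell,m}(A_n)\le C\,m^{-d-1}.$$

**Proof:** By Lemma 3 and Theorem 3, the sentences with at most $d$ repetitions fall into finitely many classes, each of probability at least $c\,m^{-d}$ for some $c>0$. If $C\ge(d+1)/c$, each class is missed by the sample with probability at most $m^{-d-1}$. When none is missed, $A_n$ decides them all, and point 1 of Theorem 3 applies. Enlarging $C$ gives the claim. □

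## 6 Discussion

For uniform prenex sentences with many variables, the hope that undecided statements are rare is justified in set theory and fails in arithmetic. In set theory, one axiom achieves any prescribed polynomial decay in $m$, although no consistent r.e. extension of ZFC decays faster than every polynomial. In arithmetic, every consistent r.e. extension of PA leaves a positive proportion undecided.

There is no conflict with the fact that ZFC interprets PA. Translating arithmetical terms into the language of $\in$ creates repetitions, and so changes probabilities. Frequency depends on the language as well as on the strength of the theory.

Theorem 1 involves no probabilistic model. The density results do: they concern prenex sentences in negation normal form, where every variable has the same cost. Nothing is claimed for other ways of counting, or for the statements that mathematicians actually study. The lower bounds on $\lambda(T)$ given by the proof are extremely small.

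Two questions remain open here. One is the value of $\kappa(\mathrm{ZFC})$. The other is whether closed read-once equations with a bounded number of quantifier alternations are already undecidable; our construction uses more alternations as the number of tests grows.

## A State of the art and definitions

### A.1 Logic

**Gödel–Rosser theorem.** A consistent r.e. extension of PA or ZFC is incomplete. The set of theorems of a consistent r.e. extension of PA is Turing-equivalent to the halting problem (see Smullyan, 1961).

**Number theory in PA.** PA proves the basic properties of exponentiation, the unboundedness of the primes, unique factorization, and the Chinese remainder theorem for coded sequences (see Hájek & Pudlák, 1993).

**Three quantifiers** (Friedman, 2003). Every sentence in the language $\{\in,=\}$ with at most three quantifiers is decided by ZFC.

### A.2 Enumeration

**Transfer theorem** (Flajolet & Sedgewick, 2009, Corollary VI.1). Let $F$ be analytic in a disc of radius greater than $\rho>0$, centered at $0$ and slit along $[\rho,\infty)$. Suppose that $F(z)=a-(b+o(1))(1-z/\rho)^\gamma$ near $\rho$, with $b>0$ and $0<\gamma<1$. Then $[z^\ell]F\sim c\,\rho^{-\ell}\ell^{-1-\gamma}$ for some $c>0$.

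**Catalan numbers.** The number $t_i$ of binary trees with $i$ leaves has order $4^ii^{-3/2}$, and satisfies $t_i\le4t_{i-1}$ for $i\ge2$.

## B Proof details

A *skeleton* is a matrix in which every occurrence of a variable or constant is left blank. Under $M_{\ell,m}$, the skeleton is uniform, the blanks are filled independently and uniformly, and the quantifiers are independent fair choices.

### B.1 Proof of Theorem 1

A *template* is an equation $s=t$, built by $+$ and $\times$ from variables $\vec x$ and $z_1,\dots,z_h$, each occurring exactly once. For $J\subseteq\{1,\dots,h\}$, the *test* $E_J(\vec x,\vec z)$ is the equation obtained by replacing $z_i$ by $0$ for all $i\notin J$. The variables $\vec x$ are never replaced.

**Lemma 4:** *From a formula $\varphi(\vec x)$ one can compute a template, sets $J_1,\dots,J_R$ and a prefix $\vec Q\vec z$ such that PA proves $\varphi(\vec x)\leftrightarrow\vec Q\vec z\ \bigwedge_{j=1}^RE_{J_j}(\vec x,\vec z)$.*

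**Proof:** Put $\varphi$ in prenex negation normal form. Reduce the matrix to a single equation, with additional existential quantifiers, by using
$$\begin{aligned}
s\ne t&\ \leftrightarrow\ \exists w\,(s=t+w+1\ \vee\ t=s+w+1),\\
s=t\ \vee\ s'=t'&\ \leftrightarrow\ ss'+tt'=st'+ts',\\
s=t\ \wedge\ s'=t'&\ \leftrightarrow\ s^2+t^2+s'^2+t'^2=2st+2s't'.
\end{aligned}$$
Now name the subterms by existential variables, and use a special variable $o$ for the constant $1$. Express $w=0$ by $w+w=w$, and $w=w'$ by $wo=w'$. This gives
$$\varphi(\vec x)\leftrightarrow\exists o\,\big(o=1\wedge\vec Q\vec w\ \Gamma\big),$$
where $\Gamma$ is a conjunction of conditions of three kinds:

- $w+w'=w''$, with variables among $\vec w,o$;
- $ww'=w''$, with variables among $\vec w,o$;
- for each $x_i$, exactly one condition $x_i=w$, with $w$ among $\vec w$.

The right side of the template is the sum of $o$, a new variable $g$, and all the variables $\vec w$. The left side is a sum of *blocks*, one for $o=1$ and one for each condition in $\Gamma$. Each block has its own new variables, denoted by $a,b,a',b'$ in the table. All variables other than $\vec x$ count among the $z_i$.

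| Condition | Block | Tests |
|---|---|---|
| $o=1$ | $(a+b)(a'+b')$ | $aa'=o,\quad ab'=g,\quad ba'=g$ |
| $w+w'=w''$ | $a+b$ | $a=w,\quad b=w',\quad a+b=w''$ |
| $ww'=w''$ | $(a+b)(a'+b')$ | $aa'=o,\quad ba'=w,\quad ab'=w',\quad bb'=w''$ |
| $x_i=w$ | $(x_i+a)\,b$ | $x_ib=w,\quad (x_i+a)b=w+o$ |

A block vanishes when its new variables are set to zero. So each listed equation is a test of the template, up to simplification of zeros.

The first row is solvable for every $g$ if and only if $o=1$. Indeed, $g=1$ forces $a=a'=1$; conversely, if $o=1$, take $a=a'=1$ and $b=b'=g$.

When $o=1$, each other row is solvable exactly when its condition holds. This is clear for the second row. In the third row, $aa'=1$ forces $a=a'=1$. In the fourth, the two tests give $ab=1$, hence $b=1$ and $x_i=w$.

The required prefix is therefore $\exists o\,\forall g$, then the first block quantified existentially, then $\vec Q\vec w$, then the other blocks quantified existentially. □

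**Lemma 5:** *From a template and sets $J_1,\dots,J_R$, with $R\ge1$, one can compute a read-once equation $\Phi(\vec x,\vec c,\vec c\,')$ such that PA proves*
$$\Phi\ \leftrightarrow\ \bigwedge_{j=1}^RE_{J_j}(\vec x,c_1c_1',\dots,c_hc_h').$$

**Proof:** We describe the prefix as a game between two players $\exists$ and $\forall$. Player $\exists$ wins if the final equation holds.

**Step 1: registers.** A *register* with $k$ steps is a term
$$r_1+(u_1+v_1)\Big(r_2+(u_2+v_2)\big(\cdots(r_k+(u_k+v_k)\,w)\cdots\big)\Big)$$
in new variables. Each step has an owner. To play step $\nu$, the owner's opponent chooses $u_\nu$, and the owner then chooses $r_\nu$ and $v_\nu$. The steps are played in order, and the *last variable* $w$ is chosen after them.

At any time, the register equals $\beta+\alpha\cdot(\text{unplayed subterm})$ for known numbers $\beta$ and $\alpha$, its *offset* and *modulus*. Initially $(\beta,\alpha)=(0,1)$. A step with *factor* $u+v$ changes this pair to $(\beta+\alpha r,\ \alpha(u+v))$. We use two facts.

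- By choosing $u=1$, a player forces the factor of an opponent's step to be positive.
- Let $q\geq1$ be coprime to the current modulus. The owner can give the new offset any residue modulo $q$, and can choose as factor any sufficiently large multiple of $q$. The final value of the register then has this residue modulo $q$.

**Step 2: the formula.** Take a register $G$ with $2R$ steps, and registers $H_i,K_i$ with $R$ steps, for $1\le i\le h$. Put
$$Z_i=(c_i+H_i\xi_i)(c_i'+K_i\zeta_i).$$
Let $s^*,t^*$ result from the two sides of the template by substituting $Z_i$ for $z_i$. The equation of $\Phi$ is
$$s^*+G\,y=t^*+(u+v)\,y',\tag{1}$$
where $\xi_i,\zeta_i,u,v,y,y'$ are new. It has no constants, and each variable occurs once.

The game has $R$ rounds. Round $j$ has two halves.

- First, $\forall$ owns one step of $G$, one step of $H_i$ for each $i\in J_j$, and one step of $K_i$ for each $i\notin J_j$.
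- Then $\exists$ owns one step of $G$, one step of $H_i$ for each $i\notin J_j$, and one step of $K_i$ for each $i\in J_j$.

In each half, the step of $G$ is played first. After round $R$ comes the endgame. Player $\exists$ chooses the last variables of all registers, the $\xi_i$, and $u$. Player $\forall$ chooses the $\zeta_i$ and $v$. Finally, $\exists$ chooses $y$ and $y'$.

**Step 3: if some test fails, $\forall$ wins.** Suppose that the two sides of test $J_j$ take distinct values $\sigma$ and $\tau$. Before round $j$, player $\forall$ keeps all moduli positive. At the start of round $j$, he picks a prime $p$ greater than $\sigma$, $\tau$ and all current moduli. With his steps in that round, he ensures that, modulo $p$,
$$G\equiv0,\qquad H_i\equiv0\quad(i\in J_j),\qquad K_i\equiv1\quad(i\notin J_j).$$
His later steps are arbitrary. In the endgame he takes $\zeta_i=0$ for $i\in J_j$, takes $\zeta_i\equiv-c_i'\pmod p$ for $i\notin J_j$, and makes $u+v$ divisible by $p$.

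Modulo $p$, we then have $Z_i\equiv c_ic_i'$ for $i\in J_j$, and $Z_i\equiv0$ otherwise. The two sides of (1) are congruent to $\sigma$ and $\tau$, so they differ.

**Step 4: if all tests hold, $\exists$ wins.** Player $\exists$ chooses $1$ for every variable $u_\nu$ of an opponent's step, and for $u$ in the endgame.

Let $D_0=1$. Let $D_j$ be $2D_{j-1}$ times the product of the factors played in the first half of round $j$. Let $P_j$ be the set of primes dividing $D_j$ but not $D_{j-1}$. All factors chosen by $\exists$ in round $j$ will be powers of $D_j$. Thus, at the end of round $j$, every prime dividing a modulus divides $D_j$.

Consider the second half of round $j$. In his step of $G$, player $\exists$ takes $r=1$, so that the new offset is a number $e\ge1$. As factor he takes a large enough power of $D_j$, with exponent at least $e$. For $p\in P_j$, the final value then satisfies $G\equiv e\pmod{p^e}$. Since $0<e<p^e$,
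$$G\ge1\qquad\text{and}\qquad p^e\nmid G\quad(p\in P_j).\tag{2}$$

His other registers in this round were not played in its first half. Their moduli are therefore coprime to every $p\in P_j$. Again using large powers of $D_j$ as factors, he ensures that, modulo $p^e$ for every $p\in P_j$,
$$H_i\equiv1\quad(i\notin J_j),\qquad K_i\equiv0\quad(i\in J_j).\tag{3}$$

In the endgame he sets the last variable of $G$ to $0$, which determines $G$. Any prime dividing $G$ but not $D_R$ is coprime to all moduli. He can therefore choose the last variables of the $H_i$ and $K_i$ so that (3) holds with $j=R$, modulo the full power of each such prime in $G$.

By (2), every maximal prime power $q$ dividing $G$ now has an index $j(q)$ for which (3) holds modulo $q$. By the Chinese remainder theorem, he chooses $\xi_i$ so that, for every such $q$,
$$\xi_i\equiv0\pmod q\ \text{ if }i\in J_{j(q)},\qquad \xi_i\equiv-c_i\pmod q\ \text{ otherwise}.$$
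Whatever the $\zeta_i$, it follows that $Z_i\equiv c_ic_i'\pmod q$ for $i\in J_{j(q)}$, and $Z_i\equiv0\pmod q$ otherwise.

Since test $J_{j(q)}$ holds, $s^*\equiv t^*\pmod q$. Hence $s^*\equiv t^*\pmod G$. As $u+v\ge1$, he can choose a multiple $y'$ of $G$ such that the right side of (1) is at least $s^*$. He then solves (1) for $y$.

**Step 5: provability.** The game has a fixed finite number of moves, and both strategies use only the number theory recalled in Appendix A.1. Steps 3 and 4 are therefore valid in every model of PA. □

To prove Theorem 1, start from Lemma 4. Replace each quantifier $Qz_i$ by $Qc_i\,Qc_i'$, and replace $z_i$ by $c_ic_i'$. This preserves equivalence, because multiplication is onto. Then replace the conjunction of tests by the formula $\Phi$ of Lemma 5. □

### B.2 Proof of Theorem 2

**Step 1: counting skeletons.** Let $f_\ell$ be the number of skeletons of size $\ell$, and let $F(z)=\sum f_\ell z^\ell$. The generating function $\tau$ of term skeletons satisfies $\tau=z+2\tau^2$, and $F=2\tau^2+2F^2$. With $w=\sqrt{1-8z}$, this gives
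$$\tau=\frac{1-w}4,\qquad F=\frac{1-\sqrt{w(2-w)}}4 .$$
On the disc $|z|<3/8$ slit along $[1/8,\infty)$, both $w$ and $2-w$ have positive real part, so $F$ is analytic there. Near $1/8$,
$$F=\tfrac14-\Big(\tfrac{\sqrt2}4+o(1)\Big)(1-8z)^{1/4}.$$
The transfer theorem gives $f_\ell\sim c\,8^\ell\ell^{-5/4}$. Consequently
$$\sum_\ell f_\ell8^{-\ell}=\tfrac14,\qquad \frac{f_{\ell-k}}{f_\ell}\to8^{-k}\quad\text{for each fixed }k.\tag{4}$$

**Step 2: the distribution $\mu$.** Generate independent *stages*. A stage consists of:

- a fair choice of a connective $\circ_i\in\{\wedge,\vee\}$;
- a fair choice of a side, left or right;
- a skeleton, chosen with probability $4\cdot8^{-\text{size}}$.

The last choice is a probability distribution by (4). Fill the skeleton with new distinct variables to obtain a matrix $\chi_i$, and give each variable a fair quantifier.

Stop at the first stage $h$ at which $\chi_h$ is a literal closing $\circ_h$. Each stage has probability $1/64$ of doing so, so the process stops almost surely. Finally, order all the variables uniformly at random.

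Call the resulting record a *pattern* $\pi$. If it has $k$ variables, its probability is
$$\mu(\pi)=8^{-k}\,2^{-k}/k!\,.$$
Associate with $\pi$ the sentence $e_\pi$ having the chosen prefix and the matrix
$$\chi_1\circ_1(\chi_2\circ_2(\cdots(\chi_{h-1}\circ_{h-1}\chi_h)\cdots)),$$
where each $\chi_i$ with $i<h$ is placed on its chosen side. Let $\mu$ also denote the law of $e_\pi$. Each sentence comes from finitely many patterns, which can be listed, so this law is computable with rational weights.

**Step 3: convergence.** Let $\pi$ have $k<\ell/2$ variables. Say that $e\in S_{\ell,m}$ *matches* $\pi$ if its matrix is
$$\chi_1\circ_1(\cdots(\chi_h\circ_h\chi)\cdots),$$
with the sides prescribed by $\pi$, where $\chi$ is arbitrary and the $\chi_i$ are those of $\pi$ up to an injective renaming that preserves the quantifiers and their order.

By Lemma 2, $e\equiv e_\pi$ in this case. A sentence matches at most one pattern, because the path to $\chi$ follows the children of size greater than $\ell/2$ and stops at the first closing stage. By (4),
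$$P(e\text{ matches }\pi)=\frac{f_{\ell-k}}{f_\ell}\cdot\frac{\binom mk}{(m+2)^k}\cdot2^{-k}\ \longrightarrow\ \mu(\pi)$$
as $\min(\ell,m)\to\infty$. Since $\sum_\pi\mu(\pi)=1$, dominated convergence gives
$$\epsilon_{\ell,m}:=1-\sum_\pi\min\big(\mu(\pi),\,P(e\text{ matches }\pi)\big)\longrightarrow0 .$$
A maximal coupling proves point 1.

**Step 4: full support.** Given $\varphi$, compute a PA-equivalent read-once equation $\vec Q\,(s=t)$ by Theorem 1. Consider a pattern with two stages. The first has connective $\wedge$ and matrix $s=t$, so it is not closing. The second has connective $\vee$ and matrix $x=y$, with $x,y$ existential. With a suitable order of the variables,
$$e_\pi=\vec Q\,\exists x\,\exists y\,(s=t\wedge x=y).$$
This sentence is PA-equivalent to $\varphi$ and has positive measure. □

### B.3 Proof of Theorem 3

Here a uniform skeleton of size $2i$ is a uniform binary tree with $i$ leaves, with independent uniform connectives and literal types. At each internal node, call *light* the child with fewer literals, taking the left one in case of a tie. Call the other child *heavy*.

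**Step 1: an exploration that ignores the variables.** Give each blank an independent fair *tentative quantifier*. Call a node *marked* if its light child is a literal that would close it, were the two blanks distinct variables with their tentative quantifiers.

To explore a formula, walk down from its root through successive heavy children. At each internal node, explore the light child recursively. Stop in either of two cases:

- a literal is reached, in which case it is read;
- the light child of the $(2d+1)$-th marked node on this walk has been read, in which case the heavy child of that node is left unexplored.

Each recursive call has its own count of marked nodes. Let $W_i$ be the total number of literals read in a random skeleton with $i$ literals.

**Step 2: the moments of $W_i$ are bounded in $i$.** Fix $p\ge1$. In a uniform tree with $i\ge2$ leaves, the light child has $k\le i/2$ leaves with probability at most
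$$2t_kt_{i-k}/t_i\le c\,k^{-3/2},$$
where $c$ is absolute. It is a single leaf with probability at least $t_{i-1}/t_i\ge1/4$. Given their sizes, the two children are independent and uniform.

Thus, given the earlier part of the walk, each internal node is marked with probability at least $\frac14\cdot\frac14\cdot\frac14=\frac1{64}$. Number the nodes of the top-level walk from $0$. Node $j$ is reached with probability at most
$$\eta_j=P\big(\mathrm{Binomial}(j,1/64)\le2d\big).$$
These numbers decay exponentially, so $\Gamma=\sum_j\eta_j^{1/p}$ is finite.

Put $\omega_N=\max_{i\le N}\|W_i\|_p$, which is at most $N$, and put $\delta_K=\sum_{k>K}c\,k^{-3/2}$ for $K\ge1$. Consider a tree with at most $N$ leaves. Given that node $j$ is reached, the number of literals read in its light child, or at the node itself if it is a literal, has $p$-th moment at most $K^p+\delta_K\omega_N^p$. Minkowski's inequality yields
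$$\omega_N\le\Gamma\big(K+\delta_K^{1/p}\omega_N\big).$$
Choose $K$ with $\Gamma\delta_K^{1/p}\le1/2$. Then $\omega_N\le2\Gamma K$ for every $N$.

**Step 3: drawing the variables.** Fill all blanks independently and uniformly from $x_1,\dots,x_m$. Give each variable that is read the tentative quantifier of its first occurrence read. Give the other variables new fair quantifiers.

Given the skeleton and the filling, this procedure assigns a fresh fair choice to each variable, in an order depending only on earlier choices. The prefix is therefore uniform, and the resulting sentence $e=\vec Q\psi$ has law $M_{\ell,m}$.

The occurrences read are independent of the filling. Their number is $w=2W_{\ell/2}$, and each repeats an earlier one with conditional probability at most $w/m$. So the probability of more than $d$ repetitions among them is at most
$$\mathbb E\Big[\tbinom{w}{d+1}(w/m)^{d+1}\Big]\le\mathbb E[w^{2d+2}]\,m^{-d-1}\le C_d\,m^{-d-1},$$
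by Step 2.

**Step 4: the unexplored parts are irrelevant.** Suppose that there are at most $d$ repetitions among the occurrences read. Then at most $2d$ of these occurrences carry a variable that is read more than once.

Each unexplored subformula lies within the heavy child of $2d+1$ marked nodes. For one of these nodes, both variables of the light literal are read exactly once. They have their tentative quantifiers, so this literal closes its node. Select one such literal for each unexplored subformula.

Let $\psi^-$ and $\psi^+$ result from $\psi$ by replacing all unexplored subformulas by $\bot$ and $\top$ respectively. By monotonicity, $\vec Q\psi^-$ implies $e$, and $e$ implies $\vec Q\psi^+$.

In both $\psi^-$ and $\psi^+$, the variables of a selected literal occur nowhere else. By Lemma 1, we may replace each selected literal by $\top$ if its parent is $\vee$, and by $\bot$ if its parent is $\wedge$. These parents become constant, and all differences between $\psi^-$ and $\psi^+$ disappear. Hence
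$$\vec Q\psi^-\equiv e\equiv\vec Q\psi^+.$$
Finally, replace each $\top$ in $\psi^+$ by $x=y$, with two new existential variables. The result is equivalent to $e$ and has at most $d$ repetitions. This proves point 1.

**Step 5: the lower bound.** Let $\varphi$ have a matrix $\chi$ of size $k$, with $k-d$ distinct variables. Consider the sentences with matrix
$$\chi'\wedge(x=y\vee\chi''),$$
where $\chi'$ is a copy of $\chi$ preserving the quantifiers and their order, $x,y$ are two further existential variables, and $\chi''$ is arbitrary. By Lemma 2, all of them are equivalent to $\varphi$.

There are $t_i2^{i-1}4^i$ skeletons with $i$ literals, and this number grows by a factor of at most $32$ when $i$ increases by one. For even $\ell\ge k+4$, the sentences just described therefore have probability at least
$$32^{-(k+2)/2}\cdot\frac{\binom m{k-d+2}}{m^{k+2}}\cdot2^{-(k-d+2)}.$$
For $m\ge k+2$, this is at least $c_\varphi m^{-d}$. This proves point 2. □
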